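\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cN}{\mathcal N}
\newcommand{\cX}{\mathcal X}
\newcommand{\cG}{\mathcal G}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\tU}{\tilde U}

\title{Denoising Score Matching with Normalized Random Features:\\ Two Noise Samples Suffice to Memorize}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove a sharp memorization transition for the samples of a trained diffusion model. The denoiser is a random features network with input normalization and a trainable skip connection. It has $p$ features and is fitted by Denoising Score Matching (DSM) to $n$ Gaussian points in dimension $d$, with $m$ noise samples per point. We let $d,n,p\to\infty$ proportionally and run the standard sampler from pure noise for polynomially many steps. If $p/n$ tends to a limit above one and $m\ge2$, the output is a copy of a training point with probability tending to one. If the limit is below one, or above one with $m=1$, the output is asymptotically Gaussian and far from every training point. Thus the same overparametrized network generates the target distribution when trained with one noise sample, and generates its training data when trained with two.
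\end{abstract}

\section{INTRODUCTION}
Diffusion models sometimes output copies of their training data (Carlini et al., 2023). The usual explanation is that the unconstrained minimizer of the training loss, the empirical optimal score, steers every trajectory to a training point. This does not tell us when a network of limited size, trained on finitely many noisy examples, will do the same.

George et al.\ (2025) approached this question with random features in the proportional regime. From exact test and train errors they proposed a phase diagram: memorization begins when the number of features $p$ exceeds the number of data $n$, it is absent for $m=1$ noise sample per data point, and it strengthens with $m$. Their theorems concern the score at a single noise level, and their random features sampling experiments start next to a training point. A large test error, however, need not produce copies. For kernel scores, Latourelle-Vigeant et al.\ (2026) showed that overfitting creates narrow bumps around the training points, which a trajectory started from noise does not find. This leaves a basic question. Can a fixed-feature model of proportional size copy its data from pure noise, and if so, for which $p$ and $m$?

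We answer it for a random features model with two common architectural ingredients, a normalization of the input and a skip connection.

\subsection{Main Contributions}
Let $n/d\to\psi_n$ and $p/d\to\psi_p$. We prove that the probability that a generated sample copies a training point has the following limits.
\begin{center}
\begin{tabular}{c|cc}
 & $\psi_p<\psi_n$ & $\psi_p>\psi_n$\\ \hline
$m=1$ & $0$ & $0$\\
$m\ge2$ & $0$ & $1$
\end{tabular}
\end{center}
\begin{itemize}
\item In the memorizing phase, the sampler ends at a polynomially small distance from a training point (Theorem~\ref{thm:mem}). The ridge is constant and the terminal noise level is polynomially small.
\item In the other three cases, the output is asymptotically an isotropic Gaussian. For $m=1$ it is asymptotically a fresh sample of the target distribution (Theorem~\ref{thm:gen}).
\item We identify the mechanism. A second noise sample makes the trained skip connection contract the trajectory towards the origin. The normalized features do not shrink with it, so the bumps eventually take over, and a single training point wins.
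\end{itemize}
To our knowledge, this is the first proof that a random features diffusion model memorizes from pure noise in the proportional regime, and the first sharp threshold in $m$ for generated samples.

\subsection{Related Works}
\paragraph{Learning curves} The closest work is George et al.\ (2025), whose data model, scaling regime and use of an independent network at each time we keep. Urfin et al.\ (2026) extend their learning curves to every finite $m$. Bonnaire et al.\ (2025) study training time, and Farghly et al.\ (2026) study obstructions to benign overfitting.

\paragraph{Generated samples} Biroli et al.\ (2024) analyze the sampler driven by the empirical optimal score. Latourelle-Vigeant et al.\ (2026) prove that inner-product kernel scores generate a Gaussian law up to the onset of overfitting, and find that the empirical optimal score is reached only after super-polynomial training. Networks with a trained first layer are studied by Zeno et al.\ (2025) and in arXiv:2612.49947.

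\subsection{Our Techniques}
\paragraph{The averaged network} Networks at different steps are independent given the data, so the sampler follows their mean. That random features average to a kernel predictor was observed by Jacot et al.\ (2020). We obtain a version that is uniform in the test point and the noise level, using the leave-one-out method of Louart et al.\ (2018).

\paragraph{A race between the overlaps} The mean drift resembles a dense associative memory (Krotov and Hopfield, 2016) and tensor power iteration (Anandkumar et al., 2014). Each overlap with a training point obeys a quadratic blow-up equation, as in Ben Arous et al.\ (2021). Here $n\asymp d$ overlaps compete and interfere. We control the interference by Gaussian concentration and exchangeability, and we exclude ties by translating the sampler noise.

\paragraph{Notations} $\|\cdot\|$ is the Euclidean or operator norm, and $\hat v=v/\|v\|$. Scalar functions act entrywise on vectors and matrices. We put $L=\log d$ and $b=\sqrt{L/d}$. ``With high probability'' (w.h.p.) means with probability tending to one.

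\section{PRELIMINARIES}
\subsection{Diffusion Models}
The target is $P_0=\cN(0,I_d)$ and the forward process is the Ornstein--Uhlenbeck process. We divide its state at time $t$ by $e^{-t}\sqrt d$. The data then become $X=[x_1,\dots,x_n]$ with i.i.d.\ columns $\cN(0,I_d/d)$. A noisy point is $x_i+\tau z$, where $z\sim\cN(0,I_d/d)$ and $\tau^2=e^{2t}-1$. By Tweedie's formula, learning the score is equivalent to learning a denoiser $D$.

Fix $\tau_0,K>0$. Let $\eta=d^{-4}$ and $\tau_k^2=(1-\eta)^k\tau_0^2$. Given a denoiser $D_k$ for each level $\tau_k$, the ancestral sampler of Ho et al.\ (2020) is
\begin{equation}\label{eq:sampler}
Y_{k+1}=(1-\eta)Y_k+\eta D_k(Y_k)+\sqrt\eta\,\tau_{k+1}\xi_k,\qquad Y_0\sim\cN\big(0,(1+\tau_0^2)I_d/d\big),
\end{equation}
with independent $\xi_k\sim\cN(0,I_d/d)$. In the original coordinates $Y_0$ is standard Gaussian. The output $Y_{\rm out}$ is $Y_k$ at the first step with $\tau_k\le d^{-K}$. This takes $O(d^4\log d)$ steps.

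\subsection{Memorization}
We use the criterion of Yoon et al.\ (2023), which is also used in the experiments of George et al.\ (2025). A sample is a \emph{copy} if the ratio of its distances to the nearest and second nearest training points is below a fixed threshold in $(0,1)$. Our results hold for every such threshold.

\subsection{Random Features Model}
Let $W\in\R^{p\times d}$ have i.i.d.\ $\cN(0,1)$ entries. The denoiser is
\[
D(y)=(1-\beta)y+B\phi(y),\qquad \phi(y)=p^{-1/2}\varrho(W\hat y),
\]
with trainable $\beta\in\R$ and $B\in\R^{d\times p}$. A trainable scalar skip connection appears in Cui and Zdeborov\'a (2023). At noise level $\tau$ we draw $y_{ij}=x_i+\tau z_{ij}$ for $i\le n$, $j\le m$, and minimize the DSM loss
\begin{equation}\label{eq:loss}
\frac1{nm\tau^2}\sum_{i,j}\|D(y_{ij})-x_i\|^2+\frac\lambda p\|B\|_F^2 .
\end{equation}
The denoiser $D_k$ is the minimizer for $\tau=\tau_k$, with $W$ and $(z_{ij})$ drawn independently for each $k$.

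The first term of \eqref{eq:loss} is the DSM loss of George et al.\ (2025) in our coordinates. Our model differs from theirs in three ways. The input of the features is normalized. The linear part is carried by the skip connection, and the activation is even. The ridge acts on the weights of the denoiser, which corresponds to the value $\lambda\tau^2$ of their parameter.

\section{MAIN RESULTS}
Throughout, $m$, $\lambda>0$ and $\tau_0$ are fixed, and $\psi_n,\psi_p\in(0,\infty)$. Let $\mu_l$ be the coefficients of $\varrho$ in the orthonormal Hermite basis.

\begin{assumption}\label{ass}
The activation $\varrho$ is even and $C^2$, with $\varrho'$ and $\varrho''$ bounded, $\mu_0=0$ and $\mu_2\neq0$.
\end{assumption}
Examples, after centering, are the cosine and the even part of the softplus. The kernel of the features is $\kappa(t)=\sum_{l\ge2}\mu_l^2t^l$. On $[-1,1]$ it satisfies $\mu_2^2t^2\le\kappa(t)\le\kappa(1)t^2$, and $\kappa''$ is bounded.

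\subsection{At Least Two Noise Samples and More Features than Data}
\begin{theorem}\label{thm:mem}
Let Assumption~\ref{ass} hold, and let $m\ge2$ and $\psi_p>\psi_n$. There is a constant $K_0$ such that, for every $K\ge K_0$,
\[
\lim_{d\to\infty}\mathbb P\Big(\min_{i\le n}\|Y_{\rm out}-x_i\|\le d^{-1/13}\Big)=1 .
\]
\end{theorem}
The proof is in Appendix~\ref{app:mem}. Training points are at mutual distance $\sqrt2+o(1)$, so the output is a copy w.h.p. The probability is over the data, the networks and the sampler. By Markov's inequality, a typical trained model therefore outputs copies with frequency $1-o(1)$.

We describe the mechanism informally. Let $\bar\beta$ be the mean trained value of $\beta$. In the time variable $s=\eta k$, the drift at small noise is close to
\[
-\bar\beta\,Y+\frac{\bar\beta}{\kappa(1)}\sum_{i}x_i\,\kappa(x_i\cdot\hat Y).
\]
\begin{itemize}
\item \textbf{Contraction.} Two noisy copies of a point have the same label, so their difference rewards $\beta>0$. The features must then supply the missing vector $\beta x_i$ at each training point, which they can do when $p>n$. Hence $\bar\beta$ stays bounded away from zero as $\tau\to0$, and $\|Y\|$ decays.
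\item \textbf{Selection.} The second term does not depend on $\|Y\|$. When $\|Y\|$ falls to order $b$, it makes the largest overlaps $x_i\cdot\hat Y$ blow up. One of them does so first.
\item \textbf{Retrieval.} The drift becomes $\bar\beta(x_i-Y)$, and $Y$ converges to $x_i$.
\end{itemize}

\subsection{A Single Noise Sample or Fewer Features than Data}
\begin{theorem}\label{thm:gen}
Let Assumption~\ref{ass} hold and let $K>0$. Suppose that $\psi_p<\psi_n$, or that $m=1$ and $\psi_p>\psi_n$. There are a vector $G\sim\cN(0,I_d/d)$ independent of $X$ and a scalar $r=r(X)$, lying w.h.p.\ between two positive constants, such that
\[
\|Y_{\rm out}-rG\|\to0,\qquad \max_{i\le n}\big|\,\|Y_{\rm out}-x_i\|^2-1-r^2\big|\to0
\]
in probability. If $m=1$, then $r\to1$ in probability.
\end{theorem}
The proof is in Appendix~\ref{app:gen}. All training points are asymptotically equidistant from the output, so w.h.p.\ it is not a copy. In these cases $\bar\beta$ is of order $\tau^2$, up to a negligible error, and the total contraction is finite.

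\section{DISCUSSION AND FUTURE WORK}
In our model, the phase diagram that George et al.\ (2025) read from learning curves is a zero--one law for the samples. Its boundaries are $p=n$ and the step from $m=1$ to $m=2$. Memorization needs neither feature learning nor super-polynomial resources.

Our theorems do not cover their network without normalization, the critical case $\psi_p=\psi_n$, or one network shared across times. The step size $d^{-4}$ is not optimized. Several error terms decay only as powers of $\log d$, so the proof gives no useful rate at moderate dimension. Structured data are a natural next step.

\subsection*{References}
{\small
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep0pt}
\item R. Adamczak, A. Litvak, A. Pajor, N. Tomczak-Jaegermann (2011). Sharp bounds on the rate of convergence of the empirical covariance matrix. \emph{C. R. Math.} 349.
\item A. Anandkumar, R. Ge, D. Hsu, S. Kakade, M. Telgarsky (2014). Tensor decompositions for learning latent variable models. \emph{JMLR} 15.
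\item G. Ben Arous, R. Gheissari, A. Jagannath (2021). Online stochastic gradient descent on non-convex losses from high-dimensional inference. \emph{JMLR} 22.
\item G. Biroli, T. Bonnaire, V. de Bortoli, M. M\'ezard (2024). Dynamical regimes of diffusion models. \emph{Nat. Commun.} 15.
\item T. Bonnaire, R. Urfin, G. Biroli, M. M\'ezard (2025). Why diffusion models don't memorize. \emph{NeurIPS}.
\item N. Carlini et al.\ (2023). Extracting training data from diffusion models. \emph{USENIX Security}.
\item D. Chafa\"i, K. Tikhomirov (2018). On the convergence of the extremal eigenvalues of empirical covariance matrices with dependence. \emph{Probab. Theory Relat. Fields} 170.
\item H. Cui, L. Zdeborov\'a (2023). High-dimensional asymptotics of denoising autoencoders. \emph{NeurIPS}.
\item T. Farghly, B. Dupuis, A. Durmus, U. Simsekli (2026). Benign overfitting does not occur in diffusion models. arXiv:2607.02671.
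\item A. J. George, R. Veiga, N. Macris (2025). Denoising score matching with random features: insights on diffusion models from precise learning curves. arXiv:2502.00336.
\item J. Ho, A. Jain, P. Abbeel (2020). Denoising diffusion probabilistic models. \emph{NeurIPS}.
\item A. Jacot, B. \c{S}im\c{s}ek, F. Spadaro, C. Hongler, F. Gabriel (2020). Implicit regularization of random feature models. \emph{ICML}.
\item D. Krotov, J. Hopfield (2016). Dense associative memory for pattern recognition. \emph{NeurIPS}.
\item H. Latourelle-Vigeant, S. Chewi, A.-A. Pooladian, J. Sous, T. Misiakiewicz (2026). Generalization, memorization, and overfitting for diffusion models trained in the lazy high-dimensional regime. arXiv:2608.23938.
\item C. Louart, Z. Liao, R. Couillet (2018). A random matrix approach to neural networks. \emph{Ann. Appl. Probab.} 28.
\item G. Pisier (1986). Probabilistic methods in the geometry of Banach spaces. \emph{Lecture Notes in Math.} 1206.
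\item \emph{Understanding generalization and memorization in diffusion models through feature learning.} arXiv:2612.49947.
\item R. Urfin, T. Bonnaire, G. Biroli, M. M\'ezard (2026). Double descent and malign overfitting in diffusion models. arXiv:2609.26392.
\item T. Yoon, J. Y. Choi, S. Kwon, E. K. Ryu (2023). Diffusion probabilistic models generalize when they fail to memorize. \emph{ICML workshop}.
\item C. Zeno et al.\ (2025). When diffusion models memorize: inductive biases in probability flow of minimum-norm shallow neural nets. \emph{ICML}.
\end{list}}

\appendix
\begin{center}\Large\bf Supplementary Materials\end{center}

Constants $c,C>0$ may change from line to line, and $d$ is always large. The value of $K$ affects only how large $d$ must be. We use three known results.
\begin{itemize}
\item[(T1)] For a function $f$ of a standard Gaussian vector and $q\ge2$, $\|f-\E f\|_{L^q}\le C\sqrt q\,\|\nabla f\|_{L^q}$ (Pisier, 1986). A real function that is $a$-Lipschitz on a set has an $a$-Lipschitz extension to the whole space. For i.i.d.\ $\cN(0,1/d)$ arguments, this extension deviates from its median by more than $t$ with probability at most $2e^{-dt^2/2a^2}$.
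\item[(T2)] Suppose a matrix with both dimensions of order $d$ has independent rows, whose one-dimensional marginals have bounded sub-exponential norm. Suppose all rows have norm at most $C\sqrt d$ with probability $1-e^{-cd}$. Then its norm is at most $C'\sqrt d$ with probability $1-e^{-c'\sqrt d}$ (Adamczak et al., 2011, Theorem 1 and Remark 2).
\item[(T3)] Let $\zeta\in\R^n$ be centered, isotropic, and a $C$-Lipschitz image of a standard Gaussian vector. If $\lim n/p\in(0,1)$, the smallest eigenvalue of the sample covariance of $p$ copies of $\zeta$ has expectation at least $c$ (Chafa\"i and Tikhomirov, 2018, Theorem 1.5). Their weak tail projection hypothesis holds because, by (T1), the marginals are sub-Gaussian and $\operatorname{Var}\|\Pi\zeta\|^2\le C\operatorname{rank}\Pi$ for every projection $\Pi$.
\end{itemize}

\section{THE TRAINED NETWORK}
\subsection{The minimizer}
Let $\Omega$ be an orthogonal $nm\times nm$ matrix that mixes only indices $(i,j)$ with the same $i$, and whose first $n$ columns form the sums $m^{-1/2}\sum_j$. Put $\Lambda=\operatorname{diag}(\tau I_n,I_{nm-n})$, $\lambda'=\lambda nm/p$, $Z=[z_{ij}]$, and
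\[
F=\tau^{-1}[\phi(y_{ij})]\,\Omega\Lambda,\quad V'=Z\Omega\Lambda,\quad V=V'+[\sqrt mX,0],\quad Q=(F^TF+\lambda'\Lambda^2)^{-1}.
\]
Then $nm$ times the loss equals $\|(BF-\beta V+V')\Lambda^{-1}\|_F^2+\lambda'\|B\|_F^2$. Its minimizer is
\begin{equation}\label{eq:min}
B=(\beta V-V')QF^T,\qquad \beta=\frac{\tr(VQV'^T)}{\tr(VQV^T)} .
\end{equation}
Given $X$ and $Z$, the rows of $F$ are $\ell(w_a)^T/\sqrt p$, where $w_a$ are the rows of $W$. With $\hat X=[\hat x_i]$,
\begin{equation}\label{eq:ell}
\ell(w)=\big(\sqrt m\,\varrho(\hat X^Tw),0\big)+\Lambda\Omega^T\ell'(w),\qquad \ell'_{ij}(w)=\frac{\varrho(w\cdot\hat y_{ij})-\varrho(w\cdot\hat x_i)}\tau .
\end{equation}
This vector is centered because $\mu_0=0$. Let $\Sigma=\E_w\ell\ell^T$.

Let $\cX_0$ be the set of $X$ such that $\|X\|\le C$, $|x_i\cdot x_l-1_{i=l}|\le5b$ for all $i,l$, and $\|X_S\|\le1+Cb\sqrt{|S|}$ for every set $S$ of columns. By standard Gaussian bounds, $X\in\cX_0$ w.h.p. Since $\varrho$ is not a polynomial, $\mu_l\ne0$ for some $l\ge4$. Entrywise powers of a Gram matrix are positive semidefinite, so Gershgorin's theorem gives $\kappa(\hat X^T\hat X)\succeq(\mu_l^2-o(1))I$ on $\cX_0$. This matrix is Lipschitz in $X$ for the Frobenius norm. Hence, for suitable constants, the set
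\[
\cX=\{X:\ \|X\|\le C,\ \ \tfrac12\le\|x_i\|\le2\ \forall i,\ \ \kappa(\hat X^T\hat X)\succeq cI\}
\]
contains a Frobenius neighborhood of $\cX_0$ of constant radius.

In this appendix, $\E$ is over $(W,Z)$ with $X$ fixed. We write $\zeta=O_*(a)$ if $\E\|\zeta\|^q\le C_qa^q$ for each fixed $q$, uniformly over $X\in\cX$ and $d^{-K}/2\le\tau\le\tau_0$. Such bounds multiply, by H\"older's inequality. An event of probability $d^{-\omega(1)}$ can be ignored for quantities that are $O_*(\mathrm{poly}(d))$. The event
\[
\mathcal E=\{\|Z\|\le C,\ \min_{ij}\|y_{ij}\|\ge1/4\}
\]
has probability $1-e^{-cd}$. Since $\mathbb P(\|y_{ij}\|<t)\le(Ct/\tau)^d$, we also have $\max_{ij}\|y_{ij}\|^{-1}=O_*(1)$.

\begin{lemma}\label{lem:basic}
\begin{itemize}
\item[(a)] If a vector $f$ and a matrix $S$ have norm at most one and are independent of $w$, then $f\cdot\ell(w)=O_*(1)$ and $\ell^TS\ell-\tr S\Sigma=O_*(\sqrt d)$.
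\item[(b)] $F,V,V',\beta$ and $d/\tr(VQV^T)$ are $O_*(1)$, and $B=O_*(\sqrt d)$.
\item[(c)] There is a constant $\tau_*>0$ such that, for $\tau\le\tau_*$, the leading $n\times n$ block of $\Sigma$ is at least $cI$ on $\mathcal E$.
\item[(d)] If $\psi_p>\psi_n$, then $cI\preceq Q\preceq CI$ with probability $1-e^{-c\sqrt d}$, and $Q=O_*(1)$.
\end{itemize}
\end{lemma}
\begin{proof}
(a) The vectors
\[
v_{ij}=\frac{\hat y_{ij}-\hat x_i}\tau=\frac{z_{ij}}{\|y_{ij}\|}-\frac{2x_i\cdot z_{ij}+\tau\|z_{ij}\|^2}{\|x_i\|\|y_{ij}\|(\|x_i\|+\|y_{ij}\|)}\,x_i
\]
form a matrix of norm $O_*(1)$, which is at most $C$ on $\mathcal E$. We have
\[
\nabla_w\ell'_{ij}=\varrho'(w\cdot\hat y_{ij})v_{ij}+\tau^{-1}\big(\varrho'(w\cdot\hat y_{ij})-\varrho'(w\cdot\hat x_i)\big)\hat x_i .
\]
Therefore $\|\nabla(f\cdot\ell')\|^2\le O_*(1)\sum f_{ij}^2(1+|w\cdot v_{ij}|)^2$. The first term in \eqref{eq:ell} is $C$-Lipschitz in $w$. By (T1), $f\cdot\ell=O_*(1)$, and on $\mathcal E$ both terms have sub-exponential marginals. The gradient of the quadratic form is that of $f\cdot\ell$ at $f=(S+S^T)\ell$. Each coordinate of this $f$, and of $\Omega\Lambda f$, is $O_*(1)$. So the gradient is $O_*(\sqrt d)$, and (T1) applies again.

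(b) By (T2), the matrices $\Phi=\varrho(W\hat X)/\sqrt p$ and $[\ell'(w_a)^T]/\sqrt p$ have norm at most $C$ with probability $1-e^{-c\sqrt d}$. This bounds $F$. The bounds on $V,V'$ are standard. Next, $\tr(VQV^T)\ge\|V\|_F^2/\|Q^{-1}\|$ and $\tr(V'QV'^T)\le\|Z\|_F^2/\lambda'$. Cauchy--Schwarz then bounds $\beta$. Comparing the loss with its value at $(\beta,B)=0$ gives $\lambda'\|B\|_F^2\le\|Z\|_F^2$.

(c) By \eqref{eq:ell} and (a), this block is $m\kappa(\hat X^T\hat X)+O(\tau)$.

(d) Apply (T3) to the whitened rows of $\Phi$. The least singular value of $\Phi$ is $C/\sqrt p$-Lipschitz in $W$, so it is at least $c$ with probability $1-e^{-cd}$. For $\tau\le\tau_*$, with $\tau_*$ small, the same holds for the first $n$ columns of $F$, which equal $\sqrt m\Phi+O(\tau)$. Together with $\|F\|\le C$, this gives $\|Ff\|^2+\lambda'\|\Lambda f\|^2\ge c\|f\|^2$. For $\tau>\tau_*$ this inequality is trivial. On the exceptional event use $\|Q\|\le C/\tau^2$.
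\end{proof}

\subsection{The averaged network}
For a unit vector $u$, define
\[
g(u)=\E[B\phi(u)],\qquad \bar\beta=\E\beta,\qquad q_i(u)=\theta_i\,x_i\cdot u,\qquad \theta_i=(\|x_i\|^2+\tau^2)^{-1/2}.
\]

\begin{lemma}\label{lem:mean}
(a) Suppose that $\psi_p>\psi_n$, or that $\tau$ is bounded below by a constant. Then
\[
g(u)=\sum_i\alpha_i\,\kappa(q_i(u))+e(u),\qquad \|\alpha\|\le C,\qquad \|e(u)\|\le C/\sqrt d,
\]
where $\alpha=[\alpha_i]$ depends on $X$ and $\tau$ and is equivariant under permutations of the data. For $X\in\cX_0$, with the Frobenius distance, $\alpha$ is $C$-Lipschitz in operator norm, and $e$ and $\bar\beta$ are $C/\sqrt d$-Lipschitz in $(X,u)$. Moreover, on $\cX_0$,
\begin{equation}\label{eq:col}
\|\alpha_i-\bar\beta x_i/\kappa(1)\|\le C(\tau+b).
\end{equation}
(b) Under the hypotheses of Theorem~\ref{thm:gen}, $\|g(u)\|\le C\tau+C(\E\beta^2)^{1/2}$ for $\tau\le\tau_*$.
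\end{lemma}
\begin{proof}
Let $Q_-$ be $Q$ computed without the first row of $F$. Lemma~\ref{lem:basic} applies to it too. Put $\ell=\ell(w_1)$,
\[
\bar Q=\frac{Q_-}{1+\tr(Q_-\Sigma)/p},\qquad \varepsilon=\frac{\ell^T\bar Q\ell-\tr\bar Q\Sigma}p .
\]
The Sherman--Morrison formula and the symmetry of the rows give
\begin{equation}\label{eq:loo}
g(u)=\E\Big[(\beta V-V')\bar Q\ell\,\frac{\varrho(w_1\cdot u)}{1+\varepsilon}\Big].
\end{equation}
If $\bar Q=O_*(1)$, then $\varepsilon=O_*(d^{-1/2})$. Since $0<(1+\varepsilon)^{-1}\le1+\tr(Q_-\Sigma)/p$, which is polynomially bounded, we then also have $(1+\varepsilon)^{-1}=O_*(1)$.

(a) Here $Q$ and $\bar Q$ are $O_*(1)$. Let $T=(\bar\beta V-V')\bar Q$, which is independent of $w_1$, and let $\chi(u)=\E_w[\ell(w)\varrho(w\cdot u)]$. Splitting off $\beta-\bar\beta$ before applying the same identity gives
\begin{equation}\label{eq:three}
g(u)=\E[T\chi(u)]-\E\Big[T\ell\,\varrho(w_1\cdot u)\frac\varepsilon{1+\varepsilon}\Big]+\E\big[(\beta-\bar\beta)VQF^T\phi(u)\big].
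\end{equation}
Let $\partial$ be the derivative in a fixed unit direction of $(X,u)$. The formula for $v_{ij}$ gives $\partial v_{ij}=O_*(\|\partial x_i\|)$, and hence $\partial\ell'_{ij}=O_*(\|\partial x_i\|)$. Thus $\partial\ell$, $\partial\Sigma$, $\|\partial F\|_F$, $\|\partial Q\|_F$ and $\partial\bar Q$ are $O_*(1)$.

\emph{Third term.} By \eqref{eq:min} and Lemma~\ref{lem:basic}, any infinitesimal variation satisfies
\[
|\mathrm d\beta|\le O_*(d^{-1/2})\,(\|\mathrm dF\|_F+\|\mathrm dV\|_F+\|\mathrm dV'\|_F).
\]
So $\partial\beta=O_*(d^{-1/2})$, and consequently $\partial T=O_*(1)$. The differential of $(W,\sqrt dZ)\mapsto(F,V,V')$ has norm $O_*(1)$ for the Frobenius norms. For $W$ this follows row by row from the formula for $\nabla_w\ell'$. For $Z$ it follows column by column from $\|W\|/\sqrt p=O_*(1)$. By (T1), $\beta-\bar\beta=O_*(d^{-1/2})$. The third term and its derivative are therefore $O(d^{-1/2})$.

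\emph{Second term.} For a fixed unit vector $f$, both $f\cdot T\ell$ and its derivative are $O_*(1)$, by Lemma~\ref{lem:basic}(a). Also $p\,\partial\varepsilon$ equals $\ell^T(\partial\bar Q)\ell+2(\partial\ell)^T\bar Q\ell$ minus its mean over $w_1$, which is $O_*(\sqrt d)$. So the second term and its derivative are $O(d^{-1/2})$.

\emph{First term.} As in \eqref{eq:ell}, $\chi=(\sqrt m\kappa(q),0)+\Lambda\Omega^T\chi'$, where $\chi'_{ij}=(\kappa(q_i+\tau s_{ij})-\kappa(q_i))/\tau$ and
\[
s_{ij}=\frac{u\cdot z_{ij}}{\|y_{ij}\|}-q_i\,\frac{2x_i\cdot z_{ij}+\tau(\|z_{ij}\|^2-1)}{\|y_{ij}\|(\theta_i^{-1}+\|y_{ij}\|)} .
\]
Both $s_{ij}$ and $\partial s_{ij}$ are $O_*(d^{-1/2})$. Since $|\kappa'(t)|\le C|t|$ and $|\kappa''|\le C$,
\[
|\chi'_{ij}|+|\partial\chi'_{ij}|\le C(|q_i|+|s_{ij}|)(|s_{ij}|+|\partial s_{ij}|)+C|s_{ij}||\partial q_i| .
\]
As $\|q\|,\|\partial q\|\le C$, the vectors $\chi'$ and $\partial\chi'$ are $O_*(d^{-1/2})$.

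Let $\alpha$ be $\sqrt m$ times the first $n$ columns of $\E T$, and let $e$ collect the rest of \eqref{eq:three}. The Lipschitz bounds for nearby points of $\cX_0$ follow by integrating along a segment in $\cX$. For distant points they follow from the uniform bounds.

For \eqref{eq:col}, take $u=\hat x_i$. Then $q_i=1+O(\tau)$ and $|q_l|\le Cb$ for $l\ne i$, so $g(\hat x_i)=\kappa(1)\alpha_i+O(\tau+b)$. On the other hand, $BF=(\beta V-V')(I-\lambda'Q\Lambda^2)$ has $i$-th column $\sqrt m\beta x_i+O_*(\tau)$. The $i$-th column of $F$ is $\sqrt m\phi(\hat x_i)+O_*(\tau)$, and $B=O_*(1)$. Hence $g(\hat x_i)=\bar\beta x_i+O(\tau)$.

(b) By \eqref{eq:loo} and $V'=Z\Omega\Lambda$, it suffices to show that $\bar Q=O_*(1)$ and $\Lambda\bar Q=O_*(\tau)$. If $m=1$ and $\psi_p>\psi_n$, this holds because $\Lambda=\tau I$. If $\psi_p<\psi_n$, the vectors $(f,0)\in\ker F$ form a space of dimension at least $n-p$. On it, $Q$ and $Q_-$ act as $1/(\lambda'\tau^2)$. By Lemma~\ref{lem:basic}(c), $\tr(Q_-\Sigma)/p\ge c/\tau^2$ on $\mathcal E$. Finally, $Q_-\preceq(\lambda'\Lambda^2)^{-1}$ gives $\|Q_-\|\le C/\tau^2$ and $\|\Lambda Q_-\|\le C/\tau$.
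\end{proof}

\subsection{The skip coefficient}
\begin{lemma}\label{lem:skip}
W.h.p.\ over $X$, the following hold at every noise level of the sampler.
\begin{itemize}
\item[(a)] If $m\ge2$ and $\psi_p>\psi_n$, then $c\le\bar\beta\le2$.
\item[(b)] If $m=1$, then $\E\big(\beta-\tau^2/(1+\tau^2)\big)^2\le d^{-2/3}$.
\item[(c)] If $\psi_p<\psi_n$, then $(\E\beta^2)^{1/2}\le C\tau^2+d^{-1/3}$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $t_0$ and $t_1$ be the traces of the two diagonal blocks of $Q$, and put
\[
\beta^\circ=\frac{\tau^2t_0+t_1}{(m+\tau^2)t_0+t_1}.
\]
Let $X$ be random too. With probability $1-d^{-\omega(1)}$, the matrices $V^TV'$ and $V^TV$ differ entrywise by at most $d^{-0.45}$ from $\Lambda^2$ and $\Lambda^2+\operatorname{diag}(mI_n,0)$, respectively.

Multiply each group $(x_i,z_{i1},\dots,z_{im})$ by an independent random sign. This preserves the joint law. It also preserves $Q$, because $\varrho$ is even. In the two traces of \eqref{eq:min}, the errors within groups total at most $Cd^{-0.45}\tr Q$. The terms between groups form a quadratic form in the signs, whose coefficients have $\ell_2$ norm at most $Cd^{-0.45}\|Q\|_F\le Cd^{-0.45}\tr Q$. By the Hanson--Wright inequality, $|\beta-\beta^\circ|\le d^{-0.4}$ with probability $1-d^{-\omega(1)}$. Markov's inequality, a union bound over the levels, and $\beta=O_*(1)$ now give $\E(\beta-\beta^\circ)^2\le d^{-2/3}$ at all levels, w.h.p.\ over $X$.

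In case (a), $t_0\asymp t_1\asymp d$ by Lemma~\ref{lem:basic}(d). In case (b), $t_1=0$. In case (c), $t_1\le Cd$, and $t_0\ge(n-p)/(\lambda'\tau^2)$ by the end of the previous proof.
\end{proof}

\section{PROOF OF THEOREM~\ref{thm:mem}}\label{app:mem}
\subsection{The linear part}\label{sec:linear}
By Lemmas~\ref{lem:mean}(a) and \ref{lem:skip}(a) and (T1), there are deterministic $\beta^*_k\in[c,3]$ such that w.h.p.\ $|\bar\beta_k-\beta_k^*|\le L/d$ for all $k$. Define
\begin{equation}\label{eq:r}
r_0^2=1+\tau_0^2,\qquad r_{k+1}^2=(1-\eta\beta_k^*)^2r_k^2+\eta\tau_{k+1}^2 .
\end{equation}
By induction $r_k^2\ge\tau_k^2/6$. Summing the recursion, we get for $j\le k$
\begin{equation}\label{eq:decay}
\tau_k\le Cr_k,\qquad e^{-C\eta(k-j)}\le r_k/r_j\le Ce^{-c\eta(k-j)} .
\end{equation}
Let $k_0$ be the first step with $r_k\le b/C_*$, for a constant $C_*$ chosen below, and let $\bar k=k_0+2/\eta$. Then $\eta\bar k\le CL$, so the sampler runs beyond $\bar k$ when $K_0$ is large. Put
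\[
\Gamma_k=\Gamma_0\prod_{j<k}(1-\eta\beta_j^*),\qquad \rho_k=\frac{r_k}{\Gamma_k},\qquad \pi_k=\frac\eta{\Gamma_{k+1}},\qquad \omega_k=\frac{b\,\pi_k\beta_k^*\mu_2^2}{\kappa(1)\rho_k^2},
\]
with $\Gamma_0$ chosen so that $\rho_{\bar k}=1$. Then $1\le\rho_{k+1}/\rho_k\le1+C\eta$ and $\omega_k\rho_k\asymp b\eta/r_k$. We fix $C_*$ so large that
\begin{equation}\label{eq:five}
\rho_{k_0}\sum_{k_0\le j<k_0+1/\eta}\omega_j\ge5 .
\end{equation}
For $k\le\bar k$ we have $r_k\ge cb$, and \eqref{eq:decay} gives
\begin{equation}\label{eq:sums}
\sum_{j<k}\omega_j\rho_j\le\frac{Cb}{r_k},\qquad \sum_{j<k}\omega_j\rho_j\sqrt{r_j/b}\le C,\qquad \sum_{j<k}\omega_j\rho_j\tau_j\le CbL .
\end{equation}

For $U_k=Y_k/\Gamma_k$, the sampler \eqref{eq:sampler} becomes
\begin{equation}\label{eq:U}
U_k=G_k+M_k+\sum_{j<k}\pi_jg_j(\hat U_j),\qquad G_k=\frac{Y_0}{\Gamma_0}+\sum_{j<k}\frac{\sqrt\eta\,\tau_{j+1}}{\Gamma_{j+1}}\xi_j,
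\end{equation}
where
\[
M_k=\sum_{j<k}\pi_j\big[(\bar\beta_j-\beta_j)Y_j+B_j\phi_j(Y_j)-g_j(\hat Y_j)\big]+\sum_{j<k}\pi_j(\beta_j^*-\bar\beta_j)Y_j .
\]
The process $\sqrt d\,G_k$ is a Brownian motion sampled at the times $\rho_k^2$, and is independent of $X$. Given $X\in\cX_0$, the brackets are martingale differences, and they are $O_*(\sqrt d)$ while $\|Y_j\|\le\sqrt d$. Also $\Gamma_k\pi_j\le\eta$ and $\eta\sqrt{kd}\le d^{-3/2}L$. By Burkholder's inequality and a union bound, w.h.p.
\begin{equation}\label{eq:M}
\|M_k\|\le d^{-1.4}/\Gamma_k+d^{-0.9}\max_{j<k}\|U_j\|\qquad\text{whenever }\max_{j<k}\|Y_j\|\le\sqrt d .
\end{equation}

\subsection{A truncated process}
Call $(X,Y_0/r_0,\xi_0,\xi_1,\dots)$ the \emph{input}. Its entries are i.i.d.\ $\cN(0,1/d)$, and $G_k$ is a $\rho_k$-Lipschitz function of it. Let $\cG_0$ be the set of inputs with $X\in\cX_0$ such that, for all $k$, we have $|\bar\beta_k-\beta_k^*|\le L/d$, $\|\xi_k\|\le2$, and
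\begin{equation}\label{eq:good}
\big|\|G_k\|/\rho_k-1\big|\le d^{-1/4},\qquad \|X^TG_k\|_4\le C\rho_kd^{-1/4},\qquad \|X^TG_k\|_\infty\le3b\rho_k .
\end{equation}
The input lies in $\cG_0$ w.h.p. The first two bounds follow from (T1). For the last, apply the reflection principle on $O(L)$ intervals on which $\rho_k^2$ varies by a factor of at most $2$.

Let $H=L^3$. Define the truncated kernels
\[
\kappa^\circ(t)=\kappa(\min(|t|,b)),\qquad \tilde\kappa(t)=\kappa(\min(|t|,3Hb)).
\]
Let $g^\circ=\alpha\kappa^\circ(q)+e$ and $\tilde g=\alpha\tilde\kappa(q)+e$. Let $U^\circ$ and $\tU$ solve \eqref{eq:U} with $M=0$ and with $g$ replaced by $g^\circ$ and $\tilde g$. They are functions of the input. For a nonzero vector $U$ we write $q(U)$ for $q(\hat U)$, and similarly for $g$ and $e$. The rescaled overlaps and their accumulated size are
\[
a_{l,k}=\frac{x_l\cdot\tU_k}b,\qquad \mathsf m_k=\max_l\min(|a_{l,k}|,4H\rho_k),\qquad I_k=\sum_{j<k}\omega_j\mathsf m_j .
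\]

\begin{lemma}\label{lem:bulk}
There are $c_1>0$ and a set $\cG\subset\cG_0$ of probability $1-o(1)$, invariant under permutations of the data, on which the following hold for $k\le\bar k$.
\begin{itemize}
\item[(a)] $\|U_k^\circ-G_k\|\le C\rho_kL^{-1/2}$, and every $U$ with $\|U-U_k^\circ\|\le2d^{-c_1}\rho_k$ satisfies
\begin{equation}\label{eq:reg}
\big|\|U\|/\rho_k-1\big|\le CL^{-1/2},\quad \|\tilde\kappa(q(U))\|\le C/\sqrt d,\quad \#\{l:|q_l(U)|>2b\}\le d^{1-2c_1}.
\end{equation}
\item[(b)] If $I_k\le5\log L$, then $\|\tU_k-U_k^\circ\|\le d^{-c_1}\rho_k$.
\end{itemize}
\end{lemma}
\begin{proof}
The field $g^\circ$ is $Cb$-Lipschitz in $(X,u)$, and $\sum_{j<\bar k}\pi_j/\rho_j\le C/b$. On $\cG_0$ we have $\|\kappa^\circ(q(G_j))\|\le C/\sqrt d$, and so $\|g_j^\circ(G_j)\|\le C/\sqrt d$. Gr\"onwall's inequality gives the first claim, and hence $\|\kappa^\circ(q(U_k^\circ))\|\le C/\sqrt d$. It also shows that $q(U_k^\circ)$ is a $C$-Lipschitz function of the input on $\cG_0$.

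The coordinates of $q(U_k^\circ)$ are exchangeable and their squares sum to at most $C$. So their medians are $O(d^{-1/2})$. By (T1), $\E[(|q_l|-b)_+^2;\cG_0]\le d^{-1-c}$. The distance from $q(U_k^\circ)$ to the cube $[-b,b]^n$ is also $C$-Lipschitz. By (T1) again, w.h.p.\ it is at most $d^{-2c_1}$ for all $k\le\bar k$, for a small $c_1>0$. This defines $\cG$. For $U$ as in (a), $q(U)$ is within $Cd^{-c_1}$ of both $q(U_k^\circ)$ and the cube, which gives \eqref{eq:reg}.

For (b), let $e_j=\|\tU_j-U_j^\circ\|/\rho_j$. While $e_j\le d^{-c_1}$,
\[
\|\tilde g_j(\tU_j)-g_j^\circ(\tU_j)\|\le C(b\,\mathsf m_j/\rho_j)(d^{-2c_1}+e_j).
\]
Thus $e_k\le C\sum_{j<k}\omega_j(\rho_j+\mathsf m_j)(d^{-2c_1}+e_j)$. It follows that $e_k\le d^{-2c_1}e^{C(1+I_k)}\le d^{-c_1}$.
\end{proof}

The interference felt by overlap $l$ at step $k$ is
\[
\Psi_{l,k}=\sum_{i\ne l}(x_l\cdot\alpha_i)\,\tilde\kappa(q_i(\tU_k))+x_l\cdot e(\tU_k),
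\]
with $\alpha,q,e$ taken at the level $\tau_k$. The exact exponent $2$ in the next lemma is essential.

\begin{lemma}\label{lem:two}
Consider two inputs at distance $\mathsf D$, whose data satisfy the conditions in $\cG_0$. Suppose that both trajectories $\tU,\tU'$ satisfy \eqref{eq:reg} up to step $k\le\bar k$, and that $I_k,I_k'\le h\le5\log L$. Then
\[
\|\tU_k-\tU_k'\|\le C\rho_k(1+h)e^{2h}\mathsf D,\qquad |\Psi_{l,k}-\Psi_{l,k}'|\le C\sqrt{r_k/b}\;bL^{-1/4}(1+h)e^{2h}\mathsf D .
\]
\end{lemma}
\begin{proof}
Let $e_j=\|\tU_j-\tU_j'\|/\rho_j$. The two directions differ by at most $(1+CL^{-1/2})e_j$. Let $S$ be the set of $l$ with $\max(|q_l|,|q_l'|)>2b$ at step $j$. Outside $S$, the slope of $\tilde\kappa$ between $q_l$ and $q'_l$ is at most $Cb$. On $S$ it is at most $(1+CL^{-1/2})\mu_2^2b(\mathsf m_j+\mathsf m_j')/\rho_j$.

Since $|S|\le2d^{1-2c_1}$, we have $\|X_S\|\le1+d^{-c}$. If $\tau_j\le d^{c_1/2}b$, then \eqref{eq:col} gives $\|\alpha_S\|\le\beta_j^*/\kappa(1)+d^{-c}$. Therefore
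\[
e_k\le\mathsf D+\sum_{j<k}\omega_j\big[(1+\varepsilon_j)(\mathsf m_j+\mathsf m_j')+C\rho_j\big]e_j+C\mathsf D\sum_{j<k}\omega_j(\rho_j+\mathsf m_j+\mathsf m_j'),
\]
where $\varepsilon_j=CL^{-1/2}$ if $\tau_j\le d^{c_1/2}b$, and $\varepsilon_j=C$ otherwise. By \eqref{eq:sums}, steps of the second kind contribute at most $CHd^{-c_1/2}$ to $I_k+I'_k$. So the coefficients of the $e_j$ sum to at most $2h+C$. Gr\"onwall's inequality gives the first bound.

The vector $(x_l\cdot\alpha_i)_{i\ne l}$ has $\ell_2$ norm at most $C$. By \eqref{eq:col} its entries are at most $C(\tau_k+b)\le Cr_k$, so its $\ell_4$ norm is at most $C\sqrt{r_k}$. By \eqref{eq:reg}, the slopes of $\tilde\kappa$ have $\ell_4$ norm at most $Cd^{-1/4}$. H\"older's inequality bounds the change of $\Psi_{l,k}$ due to $q$ by $C\sqrt{r_k}\,d^{-1/4}(e_k+\mathsf D)$. The changes due to $x_l$, $\alpha$ and $e$ are at most $Cd^{-1/2}(e_k+\mathsf D)$. Finally, $\sqrt b\,d^{-1/4}=bL^{-1/4}$.
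\end{proof}

\begin{lemma}\label{lem:int}
W.h.p., for all $l$ and all $k\le\bar k$ with $I_k\le4\log L$,
\[
|\Psi_{l,k}|\le\sqrt{r_k/b}\;b^2L^{-1/8}e^{2I_k}.
\]
\end{lemma}
\begin{proof}
For integers $0\le h\le5\log L$, let $\cG_{k,h}=\cG\cap\{I_k\le h\}$. These sets decrease in $k$. Hence the union of those with probability below $1/L$ has probability $O(\log L/L)$, and we discard it.

Consider one of the others. On it, \eqref{eq:reg} gives $\sum_l\Psi_{l,k}^2\le C/d$, so at least half of the indices have $|\Psi_{l,k}|\le C/d$. By exchangeability, each fixed $l$ satisfies this on a subset of probability at least $1/(2L)$. By Lemma~\ref{lem:two}, $\Psi_{l,k}$ is Lipschitz on $\cG_{k,h}$. Call the constant $\mathsf L$. By (T1), the median of its extension is at most $C/d+\mathsf Lb$ in absolute value. So $|\Psi_{l,k}|\le C/d+\mathsf LbL^{1/10}$ on $\cG_{k,h}$, outside a set of probability $d^{-\omega(1)}$. Take a union bound over $l,k,h$, and use $h=\lceil I_k\rceil$.
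\end{proof}

\subsection{A single overlap wins}
Put $\gamma_{l,k}=x_l\cdot G_k/b$, so that $|\gamma_{l,k}|\le3\rho_k$, and $J_{l,k}=a_{l,k}-\gamma_{l,k}$. By \eqref{eq:col}, \eqref{eq:reg} and Lemma~\ref{lem:int}, w.h.p.\ the following holds while $k\le\bar k$ and $I_k\le4\log L$:
\begin{equation}\label{eq:scalar}
J_{l,k+1}-J_{l,k}=\big(1+O(\tau_k+L^{-1/2})\big)\,\omega_k\min(|a_{l,k}|,3H\rho_k)^2+O\big(\omega_k\rho_k^2\sqrt{r_k/b}\,L^{-1/8}e^{2I_k}\big).
\end{equation}
One step changes $a_{l,k}/\rho_k$ by at most $1/d$, so overshoots at hitting times are negligible. Let $\delta=L^{-1/20}$, and let $k_1$ be the first step with $\max_la_{l,k}\ge H\rho_k$.

\begin{lemma}\label{lem:win}
Fix a constant $C_1$. W.h.p.\ $k_1\le\bar k-1/(2\eta)$, $r_{k_1}\asymp b$ and $\rho_{k_1}\asymp1$, with constants independent of $C_1$. Also $|a_{l,k}|\le2H\rho_k$ for all $l$ and $k\le k_1$. Moreover, there is an index $i$ such that, for $k_1\le k\le k_1+C_1/(H\eta)$,
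\[
e^{I_k}\le CH,\qquad |a_{i,k}|\le CH,\qquad \max_{l\ne i}|a_{l,k}|\le C\delta H .
\]
\end{lemma}
\begin{proof}
\emph{Step 1: reaching a constant level.} Let $J_k^*=\max_lJ_{l,k}$. Let $k_A$ be the first step with $J_k^*\ge A\rho_k$, where $A$ is a large constant. By induction, \eqref{eq:sums} and \eqref{eq:scalar} give, for $k\le\min(k_A,\bar k)$,
\[
|a_{l,k}|\le(A+4)\rho_k,\qquad I_k\le CA,\qquad J_{l,k}=\sum_{j<k}\omega_ja_{l,j}^2+o(\rho_k).
\]
Given $G_{k_0}$, the $\gamma_{l,k_0}$ are i.i.d.\ Gaussian with variance $(1+o(1))\rho_{k_0}^2/L$. So w.h.p.\ the largest exceeds $\rho_{k_0}$. Its later increments are independent of the choice of the index, so w.h.p.\ it stays above $\frac34\rho_{k_0}$ for $1/\eta$ steps. For this $l$ put $f_k=\rho_{k_0}/2+\sum_{k_0\le j<k}\omega_ja_{l,j}^2$. Before $k_A$ we have $f_k\le a_{l,k}$, and so $1/f_{k+1}\le1/f_k-\omega_k/2$. In view of \eqref{eq:five}, this forces $k_A\le k_0+1/\eta$.

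Until $J_k^*$ first reaches $\rho_k$, we have $|a_{l,k}|\le4\rho_k$. Hence $\sum_{j<k_A}\omega_j\rho_j\ge1/20$. By \eqref{eq:sums} and \eqref{eq:decay}, for $k_A\le k\le\bar k$,
\[
r_k\asymp b,\qquad \rho_k\asymp1,\qquad \omega_k\asymp\eta,
\]
with constants independent of $A$.

\emph{Step 2: growth.} For $k_A\le k\le k_1$ we show by induction that
\begin{equation}\label{eq:IJ}
J_k^*\asymp e^{I_k},\qquad \min_lJ_{l,k}\ge-J_k^*/2,
\end{equation}
with constants depending on $A$. Put $\epsilon_k=1/J_k^*+L^{-1/9}$. As long as $e^{I_k}\le J_k^*\log L$ and $|J_{l,k}|\le J_k^*$, equation \eqref{eq:scalar} reads
\begin{equation}\label{eq:J}
J_{l,k+1}-J_{l,k}=\omega_k\big(J_{l,k}^2+O(\epsilon_k)(J_k^*)^2\big),
\end{equation}
with a constant independent of $A$. For large $A$, $\epsilon_k$ is small. Then $J^*_k$ increases by $\omega_k(J_k^*)^2(1+O(\epsilon_k))$, and no $J_{l,k}$ decreases by more than $C\epsilon_k$ times this amount. Also $I_k$ increases by $\omega_k(J_k^*+O(1))$, and $\sum\omega_kJ_k^*\epsilon_k\le C$. This proves \eqref{eq:IJ}. Since $1/J_k^*$ decreases by at least $c\eta$ per step, $k_1-k_A\le C/(A\eta)$. We fix $A$ so that this is at most $1/(2\eta)$.

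By \eqref{eq:J}, the ratios $\vartheta_{l,k}=J_{l,k}/J_k^*$ satisfy
\begin{equation}\label{eq:ratio}
\vartheta_{l,k+1}-\vartheta_{l,k}=-\omega_kJ_k^*\big(\vartheta_{l,k}(1-\vartheta_{l,k})+O(\epsilon_k)\big).
\end{equation}
So no ratio crosses $1/2$ upwards. Once $J^*_k\ge L$, none crosses $1-\delta$ upwards.

\emph{Step 3: no ties.} For any input, let $k'$ be the first step with $\max_la_{l,k}\ge L^2\rho_k$. Call the maximizing index $i$ the \emph{leader}. Call it \emph{clear} if $a_{l,k'}\le(1-\delta)a_{i,k'}$ for all $l\ne i$. We show that the leader is clear w.h.p.

Take an input satisfying all the high probability events above, with leader $i$. By Step 2, on $[k_A,k']$ we have $\vartheta_{i,k}\ge1/2$, and $\vartheta_{i,k}\ge1-\delta$ whenever $J_k^*\ge L$. There is a unit vector $\mathbf e_i$ in input space, depending only on $X$, that leaves $X$ unchanged and adds $\rho_k^2\hat x_i$ to $G_k$ for $k\le\bar k$. Its inner product with the input is $\hat x_i\cdot G_{\bar k}$. Translate the input by $tb\,\mathbf e_i$, where
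\[
t_1\le t\le t_2,\qquad t_1=L^{-2-1/30},\qquad t_2=L^{-2-1/50}.
\]
We claim that the translated input has $i$ as a clear leader.

Denote its trajectory by $\tU'$, with overlaps $a'$ and accumulated size $I'$. For $k\le k'$, Lemma~\ref{lem:two} applies inductively with $h=I_k+1$ and $\mathsf D=tb$. Indeed, its conclusion keeps $\tU'$ in the ball of Lemma~\ref{lem:bulk}(a). Moreover, since $\sum_{j<k}\omega_j\rho_je^{2I_j}\le Ce^{I_k}\le CL^2$, it gives $\sum_{j<k}\omega_j\max_l|a'_{l,j}-a_{l,j}|\le CtL^2\log L=o(1)$, and so $I_k'\le I_k+o(1)$.

Subtract the recursions for the two trajectories. By Lemma~\ref{lem:two}, $\Delta_{l,k}=a'_{l,k}-a_{l,k}$ satisfies $\Delta_{l,0}=t(x_l\cdot\hat x_i)\rho_0^2$ and
\begin{align*}
\Delta_{l,k+1}={}&\Big[1+\big(1+O(\tau_k+L^{-1/2})\big)\omega_k(a_{l,k}+a'_{l,k})\Big]\Delta_{l,k}+t(x_l\cdot\hat x_i)(\rho_{k+1}^2-\rho_k^2)\\
&+O\big(t\,\omega_k\rho_k^2\sqrt{r_k/b}\,L^{-1/4}(1+I_k)e^{2I_k}\big).
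\end{align*}
The last term also absorbs the polynomially smaller effect of the change in $\|\tU_k\|$.

The product of the square brackets from step $j$ to step $k$ is positive and at most $Ce^{2(I_k-I_j)}$. For $l=i$ and $j\le k_A\le k$, it is at least $ce^{2I_k}$. This is because \eqref{eq:J} and $\vartheta_i\ge1/2$ give $\sum_{k_A\le j<k}\omega_ja_{i,j}\ge\log J_k^*-C$. Since $\rho_{k_A}\ge c$ and $|x_l\cdot\hat x_i|\le Cb$ for $l\ne i$, we obtain on $[k_A,k']$
\[
\Delta_{i,k}\asymp te^{2I_k},\qquad \max_{l\ne i}|\Delta_{l,k}|\le tL^{-1/5}e^{2I_k}.
\]
All differences up to step $k'$ are $o(L^2)$, and $\Delta_{i,k'}>0$. So the translated trajectory first reaches $L^2\rho_k$ at a step $k\le k'$ at which $J_k^*\asymp L^2$. At that step, for $l\ne i$,
\[
a'_{i,k}-a'_{l,k}\ge ct_1L^4-C\delta L^2>\delta a'_{i,k}.
\]
This proves the claim.

Let $\mathcal T_i$ be the set of such inputs whose leader is $i$ and is not clear. Consider the translates of $\mathcal T_i$ by $jt_1b\,\mathbf e_i$, for $i\le n$ and integers $1\le j\le t_2/t_1$. They are pairwise disjoint. For different $i$ they have different leaders. For the same $i$, an intersection would exhibit a point of $\mathcal T_i$ as a translate of another one, contradicting the claim. Each translation preserves Lebesgue measure. By \eqref{eq:good}, it multiplies the Gaussian density by at least $e^{-4t_2L}\ge1/2$. Hence
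\[
\sum_i\mathbb P(\mathcal T_i)\le2/\lfloor t_2/t_1\rfloor\to0 .
\]

\emph{Step 4: the gap opens.} If $i$ is a clear leader, then $\vartheta_{l,k'}\le1-\delta/2$ for $l\ne i$. While $\vartheta_l\in[\delta,1-\delta/2]$, equation \eqref{eq:ratio} decreases $\log(\vartheta_l/(1-\vartheta_l))$ by at least $\omega_kJ_k^*/2$ per step. Between $k'$ and $k_1$ we have $\sum\omega_kJ_k^*\ge\log L-C$. So $\vartheta_{l,k_1}\le2\delta$. Summing the error in \eqref{eq:J} gives $\vartheta_{l,k_1}\ge-\delta$.

During the next $C_1/(H\eta)$ steps, $\sum\omega_k\le C/H$, so $I_k$ grows by at most a constant. By \eqref{eq:scalar}, $J_i$ changes by $O(H)$, and each other $J_l$ changes by $O(\delta^2H+L^{-1/8}H)=o(\delta H)$.
\end{proof}

\subsection{Convergence to the selected point}
We return to the true process, on the events of Lemma~\ref{lem:win} and \eqref{eq:M}. Up to step $k_1$, the fields $g$ and $\tilde g$ agree within distance $b\rho_k$ of $\tU_k$. There they are $Cb(1+\mathsf m_k/\rho_k)$-Lipschitz in the direction. Also $\|M_k\|\le Cd^{-0.9}\rho_k$ while $k\le\bar k$ and $\|U_j\|\le2\rho_j$ for $j<k$. Gr\"onwall's inequality gives
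\[
\|U_k-\tU_k\|\le d^{-0.9}e^{C(1+I_k)}\rho_k\le d^{-0.8}\rho_k\qquad(k\le k_1).
\]

Let $x=\hat x_i$, and let $P$ be the projection orthogonal to $x$. For $k\ge k_1$ write
\[
U_k=N_k+M_k+s_kx+E_k,\qquad E_k\perp x,\qquad N_k=G_k+P\big(\tU_{\min(k,k_2)}-G_{\min(k,k_2)}\big),
\]
where $k_2$ is the first step with $s_k\ge d^{-1/5}\rho_k$. Put $\nu_k=s_k/\rho_k$ and $y_k=\Gamma_ks_k=r_k\nu_k$. For constants $\varepsilon_0$ and $C_1$ chosen below, we prove by induction that $s_k$ increases and that
\begin{equation}\label{eq:ind}
\begin{gathered}
\nu_k\ge Hb/2,\qquad \nu_k\ge d^{-1/5}\ \text{ if }k\ge k_2,\qquad 1/d\le y_k\le2,\\
\|E_k\|\le\varepsilon_0s_k,\qquad \min(k,k_2)\le k_1+C_1/(H\eta).
\end{gathered}
\end{equation}
This holds at $k_1$, where $\nu_{k_1}=(1+o(1))Hb$ and $\|E_{k_1}\|=o(s_{k_1})$.

Assume \eqref{eq:ind} up to step $k$, and drop the index $k$. Lemmas~\ref{lem:bulk} and \ref{lem:win}, with \eqref{eq:M} and \eqref{eq:good}, give
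\[
\|N\|=(1+o(1))\rho,\qquad |x\cdot N|\le4b\rho,\qquad \|X^TN\|_\infty\le Hb\rho,\qquad \|M\|\le Cd^{-0.4}s .
\]
Writing $q=q(U)$, we deduce $\kappa(q_i)\ge cs^2/\|U\|^2\ge c\nu^2/(1+\nu)^2$. Since $\tau\le Cr\le Cb$, equation \eqref{eq:col} gives $\alpha_i=\beta^*x/\kappa(1)+O(b)$. The increment of $sx+E$ is $\pi(\alpha_i\kappa(q_i)+R)$, where
\[
R=\sum_{l\ne i}\alpha_l\kappa(q_l)+e(U)-1_{k<k_2}\,P\tilde g(\tU).
\]

\emph{The case $k<k_2$.} Let $\tilde q=q(\tU)$. By Lemmas~\ref{lem:int} and \ref{lem:win}, $|\Psi_i|=o(\nu^2)$. Also $\|P\alpha_i\|\tilde\kappa(\tilde q_i)=o(\nu^2)$. Hence
\[
R=\sum_{l\ne i}\alpha_l\big(\kappa(q_l)-\kappa(\tilde q_l)\big)+e(U)-e(\tU)+o(\nu^2).
\]
Here $U-\tU=s'x+E+M$, with $|s'|\le Cs$ and $\|M\|=o(b\rho)$. So $\|q-\tilde q\|\le C\nu$. For $l\ne i$, the difference $q_l-\tilde q_l$ equals $\theta_lx_l\cdot E/\|U\|$ plus a term of size at most $b$. Now use
\[
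|\kappa(q_l)-\kappa(\tilde q_l)|\le C|\tilde q_l||q_l-\tilde q_l|+C|q_l-\tilde q_l|^2
\]
and $|\tilde q_l|\le C\delta Hb=o(\nu)$. This gives $\|R\|\le C\|E\|^2/\rho^2+o(\nu^2)$.

\emph{The case $k\ge k_2$.} We bound $\|(\kappa(q_l))_{l\ne i}\|$ by $C\|(q_l)_{l\ne i}\|_4^2$, and apply $\|f\|_4^2\le\|f\|_\infty\|f\|$ to the contribution of each part of $U$. This gives
\[
\|R\|\le C\,\frac{Hb\rho^2+bs^2+\|E\|^2+\|M\|^2}{\|U\|^2}+\frac C{\sqrt d}\le C\Big(\frac{\|E\|^2}{s^2}+Hb\,d^{2/5}\Big)\kappa(q_i).
\]

In both cases the increment of $sx+E$ has the form $\zeta s(x+v)$, where
\[
\zeta=\frac{\pi\beta^*\kappa(q_i)}{\kappa(1)s},\qquad \|v\|\le C\frac{\|E\|^2}{s^2}+o(1),
\]
and the $o(1)$ term is at most $d^{-1/12}$ for $k\ge k_2$. Choose $\varepsilon_0\le1$ with $C\varepsilon_0\le1/8$. Then $\|v\|\le\varepsilon_0/2$, so $s$ increases and $\|E\|\le\varepsilon_0s$ is preserved. Next,
\begin{equation}\label{eq:y}
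y_{k+1}=(1-\eta\beta^*)y_k+\eta\beta^*\frac{\kappa(q_i)}{\kappa(1)}(1+x\cdot v)\le2 .
\end{equation}
Both $\nu$ and $y$ are multiplied by at least $(1+\zeta/2)(1-C\eta)$, and
\[
\frac{c\eta}{r}\frac\nu{(1+\nu)^2}=\frac{c\eta}y\frac{\nu^2}{(1+\nu)^2}\le\zeta\le\frac{C\eta}y=o(1).
\]
For $Hb/2\le\nu\le d^{1/4}$ we have $\zeta/\eta\to\infty$, so $\nu$ and $y$ both grow by a factor of at least $1+\zeta/4$. While $\nu\le1$, this decreases $1/\nu$ by at least $c\eta/b$ per step, with $c$ independent of $C_1$. Thus $k_2$ occurs within $C_1/(H\eta)$ steps of $k_1$, for a suitable $C_1$. When $\nu>d^{1/4}$, one step reduces $\nu$ and $y$ by at most a factor $1-C\eta$, and $y$ increases whenever $y\le c$. This closes the induction.

It follows that, within $CL/\eta$ steps, $\nu\ge d^{1/4}/2$ holds and continues to hold. From then on $\zeta\ge c\eta$, and the ratio $\varepsilon_k=\|E_k\|/s_k$ satisfies
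\[
\varepsilon_{k+1}\le\frac{\varepsilon_k+\zeta(\varepsilon_k/8+d^{-1/12})}{1+\zeta/2}.
\]
After $CL/\eta$ more steps, $\varepsilon_k\le8d^{-1/12}$ permanently, and so $q_i=1-O(d^{-1/12})$. After another $CL/\eta$ steps, \eqref{eq:y} gives $y_k=1+O(d^{-1/12})$ permanently. Since $Y_k=y_kx+\Gamma_k(N_k+M_k+E_k)$, we conclude that
\[
\|Y_k-x_i\|\le Cd^{-1/12}\qquad\text{at every step with }\eta k\ge CL .
\]
The sampler stops at $\eta k=(2K+o(1))L$. So the theorem holds for $K_0$ large enough. \qed

\section{PROOF OF THEOREM~\ref{thm:gen}}\label{app:gen}
Condition on $X\in\cX_0$ satisfying Lemma~\ref{lem:skip}. Use the definitions of Appendix~\ref{sec:linear} with $\beta_k^*=\bar\beta_k$ and $\Gamma_0=1$. We have $|\bar\beta_k|\le C\tau_k^2+d^{-1/3}$ and $\sum_k\eta\tau_k^2\le\tau_0^2$. So $\sum_k\eta|\bar\beta_k|\le C$, and $\Gamma_k$, $\rho_k$, $r_k$ all lie between positive constants. The representation \eqref{eq:U} holds. By the same arguments as before, \eqref{eq:M} and \eqref{eq:good} hold w.h.p.

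Fix $\varepsilon\in(0,\tau_*)$. While $\tau_k\ge\varepsilon$, Lemma~\ref{lem:mean}(a) gives
\[
\|g_k(\hat U_k)\|\le C_\varepsilon\big(\|q(U_k)\|_\infty+d^{-1/2}\big)\le C_\varepsilon\big(b+\|U_k-G_k\|\big).
\]
This phase lasts at most $C_\varepsilon/\eta$ steps. By Gr\"onwall's inequality, $\|U_k-G_k\|\le C_\varepsilon b$ throughout it. Afterwards, Lemmas~\ref{lem:mean}(b) and \ref{lem:skip} give $\|g_k\|\le C(\tau_k+d^{-1/3})$. So the remaining steps add at most $C\varepsilon+o(1)$.

Let $k$ be the final step, and put $r=r_k$ and $G=G_k/\rho_k$. Given $X$, the law of $G$ is $\cN(0,I_d/d)$. W.h.p.\ $\|Y_{\rm out}-rG\|\le C\varepsilon+o(1)$, and $\varepsilon$ is arbitrary. The claim on distances follows from \eqref{eq:good}.

If $m=1$, then $\bar\beta_k=\tau_k^2/(1+\tau_k^2)+O(d^{-1/3})$. The sequence $1+\tau_k^2$ then solves the recursion \eqref{eq:r} for $r_k^2$, up to an error $O(\eta d^{-1/3})$ per step. Hence $r^2=1+o(1)$. \qed

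\end{document}
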